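# Minimax Regret for Online Learning-to-Defer with Varying Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Learning-to-Defer (L2D), a learner either predicts a label or consults a currently available expert, and it sees the outcome of that action only. Dang et al. (2026) consider $N$ actions, score matrices of norm at most $B$, and inputs of norm at most $\rho$. They prove regret $O((BN^{3/2}\rho+1)T^{2/3})$ when the hinge minimizability gap is zero. We show that the dimension-free minimax regret under this assumption is $\widetilde\Theta(\min\{T,B\rho\sqrt{T/K}\})$, where $K$ is the least number of actions available on a round. A polynomial-time algorithm has regret $\widetilde O((1+B\rho)\sqrt T)$, independent of the dimension and of the number of experts, whenever each round has two actions of positive expected reward. A variant attains the minimax rate if the optimal action is also unique. Without either condition, regret $\sqrt T\,\mathrm{polylog}\,T$ is attainable in polynomial time, for fixed problem parameters. Under concentrated scores, we lower the rate from $\sqrt T$ to $T^{1/4}$.

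## 1 INTRODUCTION

Learning-to-Defer (L2D) lets a predictive model pass some of its inputs to other decision-makers (Madras et al., 2018; Mozannar and Sontag, 2020). A screening model, for example, may settle easy cases itself and send the rest to a specialist on duty. Such a system has to learn while it operates, from the outcomes of its own choices, as specialists come and go.

Dang et al. (2026) formalized this problem for linear scores. They assume that one score matrix minimizes the conditional hinge risk on every round, and they obtain true deferral regret of order $T^{2/3}$. They reach $\sqrt T$ only under a concentrated-score condition, which forces the labels to be nearly deterministic. The obstacle is the variance of importance-weighted gradients on rarely played actions.

We show that the $\sqrt T$ rate needs no low-noise condition, and we determine its dependence on the other parameters. Our main algorithmic idea is to learn *powers* of the scores with matrix exponential weights. The variance caused by an action then scales with the weight of that action, which cancels the importance weight.

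Our contributions are the following. (**i**) We prove upper and lower bounds on the minimax regret that match up to logarithms. (**ii**) We give polynomial-time algorithms whose regret does not grow with the dimension or the expert pool, under a floor condition that can fail only on noiseless rounds. (**iii**) We obtain the exponent $1/2$ in polynomial time without that condition. (**iv**) We improve both bounds of Dang et al. at their own cost of $O(Nd)$ operations per round.

In the table, $\Lambda=1+B\rho$, constants are omitted, and every row assumes a zero gap.

| Result | Further condition | Time per round | Expected regret |
|---|---|---|---|
| Dang et al. | none | $Nd$ | $(BN^{3/2}\rho+1)T^{2/3}$ |
| Theorem 5.1 | none | inefficient | $\Lambda\sqrt{T/K}\log^3(NT)$ |
| Theorem 5.3(a) | floor | polynomial | $\Lambda\sqrt{T\log(\Lambda T)}$ |
| Theorem 5.3(b) | floor, no ties | polynomial | $\Lambda\sqrt{(T/K)\log(\Lambda T)}$ |
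| Theorem 5.4 | none | polynomial | $\sqrt{T\log(NT)}\,(\log_2 T)^{O(\log 2\Lambda)}$ |
| Theorem 5.5(a) | none | $Nd$ | $(\Lambda T)^{2/3}$ |
| Dang et al. | concentrated scores | $Nd$ | $BN^{3/2}\rho\sqrt T+B^2N^3\rho^2$ |
| Theorem 5.5(b) | concentrated scores | $Nd$ | $\Lambda T^{1/4}+\Lambda^2$ |

## 2 RELATED WORK

**Learning-to-Defer.** We use the model of Dang et al. (2026) and quote the bounds in their arXiv version. Montreuil et al. (2026) obtain $O(\sqrt T\log T)$ regret for online deferral in regression, assuming that conditional risks are linear in known features. Our assumption constrains which actions are optimal and places no model on the risks.

**Online Learning.** The closest bandit result is due to Foster and Krishnamurthy (2018), who study the cost-sensitive constrained hinge loss. Their polynomial-time algorithm has a $\sqrt{dT}$-type bound, which gives true regret under hinge realizability. Their dimension-free bound for linear classes is of order $T^{2/3}$. Our $\sqrt T$ bounds are dimension-free. Van der Hoeven (2020) proves dimension-free $\sqrt T$ bounds for bandit classification, but against a surrogate loss that can exceed the Bayes loss by $\Omega(T)$ under label noise.

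Daniely and Helbertal (2013) run EXP4 on advisors built from a mistake-bounded learner. This inefficient method gives $\widetilde O(\Lambda\sqrt{NT})$ here, and it gives the rate of Theorem 5.1 when all actions are available and there are no ties. To handle ties and varying availability, we combine it with specialists (Freund et al., 1997) and with subsampling in the style of precision sampling (Andoni et al., 2011). Zhu and Nowak (2020) also subsample actions to exploit multiple optima. Our lower bound adapts the hidden-exception construction of Erez et al. (2024).

Matrix exponential weights and their analysis come from Tsuda et al. (2005), and Warmuth (2007) uses them to learn squared projections. Our first-order methods use the sampling rule of Foster and Krishnamurthy (2018), the one-versus-all rule of Beygelzimer et al. (2019), and clipped steps as in Crammer et al. (2006).

## 3 PRELIMINARIES

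**Problem Setup.** There are $n\ge2$ labels and $n_e$ experts, and $N=n+n_e$. On round $t\le T$ the learner sees an input $x_t\in\mathbb R^d$ with $\|x_t\|\le R$. It also sees the active set $\mathcal Y_t\subseteq[N]$, which consists of all labels and the available experts. Write $\widetilde x_t=(x_t,1)$, $\rho=\sqrt{R^2+1}$ and $K_t=|\mathcal Y_t|$. Let $K\ge n$ be a known lower bound on all $K_t$; the choice $K=n$ is always valid.

A label $y_t$ is drawn from an unknown conditional distribution. Predicting $a$ costs $\mathbf 1\{a\ne y_t\}$, and deferring to expert $j$ costs $c_j(x_t,y_t)\in[0,1]$. Inputs, active sets, cost functions and label distributions are arbitrary but fixed in advance. We assume $T\ge4$, and the learner knows $T$, $B$ and $\rho$.

**Bandit Feedback.** The reward of an action is one minus its cost. The learner draws $a_t\sim q_t$ and observes its reward $r_t$. After a deferral it also learns whether the expert was correct. Let $s_{t,a}$ be the mean reward of action $a$, and put
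$$s_t^*=\max_a s_{t,a},\qquad \Delta_{t,a}=s_t^*-s_{t,a},\qquad S_t=\sum_a s_{t,a}\ge1.$$
Sums and maxima over $a$ range over $\mathcal Y_t$. We write $\mathbb E_t$ for expectation given the past, and we drop the index $t$ within a round.

**Hypothesis Set.** A matrix $W\in\mathbb R^{N\times(d+1)}$ with $\|W\|_F\le B$ gives scores centered over the active set. We shift these scores by one:
$$z_{t,a}=1+\langle w_a,\widetilde x_t\rangle-\frac1{K_t}\sum_{a'}\langle w_{a'},\widetilde x_t\rangle,\qquad\text{so that}\qquad \sum_a z_{t,a}=K_t.$$

**Regret Formulation.** Let $b_t=\sum_aq_t(a)s_{t,a}$ and $\delta_t=s_t^*-b_t$. We bound $\mathrm{Reg}(T)=\sum_t\delta_t$, the regret against an optimal action on every round. It is at least the true deferral regret of Dang et al., and the two coincide under (Z) below. Our learners may choose any $q_t$. They are not restricted to a linear argmax mixed with uniform exploration.

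**Zero Minimizability Gap.** The conditional risk of the constrained hinge deferral loss is $\sum_a(S_t-s_{t,a})[z_{t,a}]_+$. Its minimum subject to $\sum_az_{t,a}=K_t$ is $K_t(S_t-s_t^*)$. This is attained at the *canonical vector* $z_t=K_te_{a^*}$, for any optimal $a^*$. Let $\mathcal E_t(W)$ be the excess of $W$ over this minimum. Our standing assumption is:

> **(Z)** Some $W^*$ with $\|W^*\|_F\le B$ has $\mathcal E_t(W^*)=0$ for all $t$.

Dang et al. obtain linear calibration from the class containing the canonical vectors pointwise, which holds if $B\ge N$. For such a class, their zero-gap assumption is exactly (Z). Unless another matrix is named, $z$ refers to $W^*$.

## 4 THE STRUCTURE OF A ZERO MINIMIZABILITY GAP

**Lemma 4.1 (Excess Hinge Risk).** *For every $W$,*
$$\mathcal E_t(W)=\sum_a\Delta_{t,a}[z_{t,a}]_++(S_t-s_t^*)\sum_a[-z_{t,a}]_+ .$$
*Consequently, under (Z),*
$$z_{t,a}>0\ \Rightarrow\ s_{t,a}=s_t^*,\qquad\quad z_{t,a}<0\ \Rightarrow\ s_{t,a}=0\ \text{ and }\ S_t=s_t^*=1.\tag{1}$$

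*Proof.* The identity follows from $S-s_a=(S-s^*)+\Delta_a$ and $\sum_a[z_a]_+=K_t+\sum_a[-z_a]_+$. Under (Z), both of its terms vanish. This gives the first implication. If $z_a<0$, then $S=s^*$, so exactly one action has positive mean, and this mean is one because $S\ge1$. Some coordinate of $z$ is positive, and it must belong to that action. Hence $s_a=0$. ∎

Some of our results use a *floor condition*:

> **(F)** $z_{t,a}\ge0$ for all $t$ and all $a\in\mathcal Y_t$.

By (1), the floor is automatic on any round that has label noise, or an available expert of expected cost below one. It also holds whenever $W^*$ outputs canonical vectors. Under (Z) and (F), the vector $z_t/K_t$ is a distribution on the optimal actions.

Let $\mathbf 1_t\in\{0,1\}^N$ be the indicator of $\mathcal Y_t$, and let $\Lambda=1+B\rho$. Viewing matrices as vectors, define
$$\psi_{t,a}=\Lambda^{-1/2}\Big(\sqrt{B/\rho}\,\big(e_a-\mathbf 1_t/K_t\big)\widetilde x_t^\top,\ 1\Big),\qquad \theta=\Lambda^{1/2}\big(\sqrt{\rho/B}\,W,\ 1\big).$$
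Then
$$z_{t,a}=\langle\theta,\psi_{t,a}\rangle,\qquad 0<\|\psi_{t,a}\|\le1,\qquad\|\theta\|\le\Lambda .$$

## 5 REGRET BOUNDS FOR ONLINE L2D

### 5.1 The minimax rate

**Theorem 5.1 (Upper Bound).** *There is a learner that, under (Z), satisfies*
$$\mathbb E\,\mathrm{Reg}(T)=O\big(\Lambda\sqrt{T/K}\,\log^3(NT)\big).$$

If few actions have positive scores, these scores are large and quick to learn. If many do, a small random subset of the actions contains one of them, and this subset carries little of the Frobenius norm. The learner uses all subset sizes at once. The proof is in Appendix B.

**Theorem 5.2 (Lower Bound).** *Let $\max\{n,3\}\le K\le N$, $R\ge1$, $B\ge2K$ and $d\ge T\ge K$. For every learner there is an instance with $K_t=K$ for all $t$ on which*
$$\mathbb E\,\mathrm{Reg}(T)=\Omega\big(\min\{T,\ B\rho\sqrt{T/K}\}\big).$$
*The instance satisfies (Z) and (F), and its optimal action is unique on every round.*

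The proof is in Appendix C. In this range of parameters, the two theorems determine the best dimension-free regret up to logarithms.

### 5.2 Matrix weights on squared scores

For actions with $q_t(a)>0$, we estimate the advantage $s_a-b_t$ by
$$g_a=(1-r_t)\Big(1-\frac{\mathbf 1\{a_t=a\}}{q_t(a)}\Big).$$
Direct computation gives
$$g_a\le1,\qquad\sum_aq_t(a)g_a=0,\qquad\mathbb E_tg_a=s_a-b_t,\qquad\mathbb E_tg_a^2\le1/q_t(a).\tag{2}$$

Algorithm 1 keeps a matrix $X$ that competes with $\theta\theta^\top$, and a vector $v$ that competes with $\theta$. The matrix controls the actions of small weight. Once the weight of an action reaches one, it is capped and the vector also learns from that action. The action then has probability at least $1/(2K_t)$, so its gradient has small variance.

> **Algorithm 1: Capped Matrix Weights**
>
> **Input:** step size $\eta$. **Initialize:** $H=0$ and $v=0$. On each round:
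>
> 1. Project $v$ onto $\{v:\ \langle v,\psi_a\rangle\ge0\text{ for all }a,\ \sum_a\langle v,\psi_a\rangle=K_t\}$.
> 2. Set $X=e^H/T$, $\ \beta_a=\psi_a^\top X\psi_a$, $\ \mathcal I=\{a:\beta_a\ge1\}$ and $M_a=\psi_a\psi_a^\top/\max\{1,\beta_a\}$.
> 3. Set $m_a=\operatorname{tr}(XM_a)+\mathbf 1\{a\in\mathcal I\}\langle v,\psi_a\rangle$, and play $q_t(a)\propto m_a$.
> 4. Form $G=K_t^{-1}\sum_ag_aM_a$ and $h=K_t^{-1}\sum_{a\in\mathcal I}g_a\psi_a$.
> 5. Update $H\leftarrow H+\eta G$ and $v\leftarrow v+\eta h$.

A round requires one eigendecomposition and one convex quadratic program, both in dimension $N(d+1)+1$. Throughout, we count real arithmetic operations and treat these two routines as polynomial-time.

**Theorem 5.3 (Efficient Regret Bound).** *Let $\lambda=1+\log(1+\Lambda^2T)$.*

*(a) Run Algorithm 1 with $\eta=\frac\Lambda3\sqrt{\lambda/T}$. Whether or not (Z) holds, every $W$ with $\|W\|_F\le B$ whose scores satisfy (F) gives*
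$$\mathbb E\,\mathrm{Reg}(T)\le9\Lambda\sqrt{\lambda T}+2\sum_t\mathcal E_t(W).$$
*In particular, the expected regret is at most $9\Lambda\sqrt{\lambda T}$ under (Z) and (F).*

*(b) Assume (Z), (F) and a unique optimal action on every round. Then a polynomial-time learner satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le4\Lambda\sqrt{\lambda T/K}+1.$$

The proof is in Appendix D. By Theorem 5.2, part (b) is optimal up to a factor $O(\sqrt\lambda)$. So is part (a), in the worst case over availability, when the number of labels is bounded. The expert pool may be arbitrarily large.

### 5.3 Removing the floor condition

On a noiseless round, a useless action may have a negative score, and squaring would give it positive weight. We therefore use odd powers of the scores, with a degree chosen separately for each round and action.

**Theorem 5.4 (Efficient Regret without a Floor).** *Let $k=\lceil\log_2\log_2T\rceil$ and $D=(k+2)NT+1$. There is a learner with running time $\mathrm{poly}(N,d,T)$ that, under (Z), satisfies*
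$$\mathbb E\,\mathrm{Reg}(T)\le31(2\Lambda)^{2k+1}\sqrt{T\log D}\le31(2\Lambda)^3(\log_2T)^{2\log_2(2\Lambda)}\sqrt{T\log D}.$$

The proof is in Appendix E.

### 5.4 First-order methods

**Theorem 5.5 (First-Order Regret Bounds).** *Under (Z), each of the following bounds is attained with $O(Nd)$ operations per round.*

*(a) $\mathbb E\,\mathrm{Reg}(T)\le3(\Lambda T)^{2/3}$.*

*(b) Suppose that, for a known $\nu\in(0,1/4]$, each round has one action of mean reward at least $1-\nu$, and all other means are at most $\nu$. Then $\mathbb E\,\mathrm{Reg}(T)\le8\Lambda^2+20\Lambda\sqrt{\nu T}$.*

The proof is in Appendix F. The concentrated-score condition of Dang et al. is $s_t^*\ge(1-T^{-1/2})S_t$. Since $s_t^*\le1\le S_t$, it implies the hypothesis of (b) with $\nu=1/(\sqrt T-1)$ when $T\ge25$. The regret is then $O(\Lambda T^{1/4}+\Lambda^2)$.

## 6 CONCLUSION

With a zero hinge minimizability gap, online L2D has dimension-free minimax regret $\widetilde\Theta(\min\{T,B\rho\sqrt{T/K}\})$, and the exponent $1/2$ is attainable in polynomial time. We do not attain the full minimax rate efficiently on every instance. With ties, Algorithm 1 loses a factor $\sqrt K$. Without the floor condition, the power of $\log T$ in Theorem 5.4 grows with $\log\Lambda$. We leave open whether these losses are necessary, and whether $\sqrt T$ regret is possible with $O(Nd)$ operations per round.

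## A Online learning inequalities

We use $(P+Q)^2\preceq2P^2+2Q^2$ for symmetric matrices, and $e^x\le1+x+x^2$ for $x\le1$.

We also use the standard bound for projected gradient ascent (Zinkevich, 2003). Start from $v=0$ and take steps $v\leftarrow v+\eta h_t$, possibly interleaved with projections onto closed convex sets containing $\theta$. If $v_t$ is the point just before step $t$, then
$$\sum_t\langle\theta-v_t,h_t\rangle\le\frac{\Lambda^2}{2\eta}+\frac\eta2\sum_t\|h_t\|^2.\tag{3}$$

**Lemma A.1 (Matrix Weights).** *Let $G_t$ be symmetric $D\times D$ matrices with $\eta G_t\preceq I$, and let $H_t=\eta\sum_{t'<t}G_{t'}$.*

*(a) If $X_t=e^{H_t}/T$ and $\|\theta\|\le\Lambda$, then*
$$\sum_t\theta^\top G_t\theta\le\frac{\Lambda^2\log(1+\Lambda^2T)}\eta+\sum_t\operatorname{tr}\big(X_t(G_t+\eta G_t^2)\big)-\frac1T\sum_t\operatorname{tr}G_t .$$

*(b) If $X_t=e^{H_t}/\operatorname{tr}e^{H_t}$, then*
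$$\lambda_{\max}\Big(\sum_tG_t\Big)\le\frac{\log D}\eta+\sum_t\operatorname{tr}\big(X_t(G_t+\eta G_t^2)\big).$$

*Proof.* The Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ gives
$$\operatorname{tr}e^{H_{t+1}}\le\operatorname{tr}e^{H_t}+\eta\operatorname{tr}\big(e^{H_t}(G_t+\eta G_t^2)\big).$$
Taking logarithms, using $\log(1+x)\le x$ and summing proves (b).

For (a), let $f(x)=(e^x-1-x)/T\ge0$. Summing the same inequality gives
$$\operatorname{tr}f(H_{T+1})\le\eta\sum_t\Big[\operatorname{tr}\big(X_t(G_t+\eta G_t^2)\big)-\tfrac1T\operatorname{tr}G_t\Big].$$
Let $x=\max\{0,\lambda_{\max}(H_{T+1})\}$. Then $\theta^\top H_{T+1}\theta\le\Lambda^2x$ and $f(x)\le\operatorname{tr}f(H_{T+1})$. The function $\Lambda^2x-f(x)$ is maximized at $x=\log(1+\Lambda^2T)$, so it is at most $\Lambda^2\log(1+\Lambda^2T)$. Combine these bounds and divide by $\eta$. ∎

## B Proof of the upper bound (Theorem 5.1)

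Let $\ell=\log(NT)$. Group the rounds by the power of two $Q$ with $Q\le K_t<2Q$, and run a separate learner on each group. Fix one group.

**Subsampling.** Draw $\omega_1,\dots,\omega_N$ independently and uniformly from $[0,1]$. For each *level* $\kappa\in\{1,2,4,\dots,Q\}$, set
$$U_\kappa=\{a\in[N]:\omega_a\le\kappa/Q\},\qquad\tau_\kappa=\kappa/(2\ell).$$
There are at most $2\ell$ levels. Call round $t$ *covered* if $z_{t,a}\ge\tau_\kappa$ for some $\kappa$ and some $a\in U_\kappa\cap\mathcal Y_t$.

For each $a$ with $z_{t,a}\ge\tau_1$, let $\kappa_a$ be the largest level with $\tau_{\kappa_a}\le z_{t,a}$. If some $\kappa_a$ equals $Q$, the round is surely covered. Otherwise $\kappa_a>\ell z_{t,a}$ for all these actions, and their scores sum to at least $K_t(1-\tau_1)$. The round is then uncovered with probability at most
$$\prod_a(1-\kappa_a/Q)\le e^{-\ell(1-\tau_1)}\le\frac2{NT}.$$
Over all groups, uncovered rounds thus contribute at most $2/N$ to the expected regret.

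**Advisors.** Fix $\kappa$ and write $\tau=\tau_\kappa$. Let $W^*_\kappa$ be $W^*$ with the rows outside $U_\kappa$ set to zero, and put
$$\vartheta=\rho\Big(W_\kappa^*,\ \frac{W^*}{\sqrt Q}\Big),\qquad\varphi_{t,a}=\frac1\rho\Big(e_a\widetilde x_t^\top,\ -\frac{\sqrt Q}{K_t}\mathbf 1_t\widetilde x_t^\top\Big).$$
For $a\in U_\kappa\cap\mathcal Y_t$ we have $z_{t,a}=1+\langle\vartheta,\varphi_{t,a}\rangle$. Also $\|\varphi_{t,a}\|^2\le2$ and $\mathbb E\|\vartheta\|^2\le2B^2\rho^2\kappa/Q$.

An *advisor* is a finite list of triples $(t',a',\varepsilon)\in[T]\times[N]\times\{\pm1\}$. On round $t$ it forms $v=\frac\tau4\sum\varepsilon\varphi_{t',a'}$, summing over its triples with $t'\le t$. It recommends the smallest $a\in U_\kappa\cap\mathcal Y_t$ with $1+\langle v,\varphi_{t,a}\rangle>\tau/2$, and it abstains if there is none.

We construct a *good* advisor by passing through the group's rounds in order. While some $a\in U_\kappa\cap\mathcal Y_t$ has $|\langle\vartheta-v,\varphi_{t,a}\rangle|\ge\tau/2$, append $(t,a,\varepsilon)$, where $\varepsilon$ is the sign of this inner product. Each addition lowers $\|\vartheta-v\|^2$ by at least $\tau^2/4-\tau^2/8=\tau^2/8$. The final length $J$ therefore satisfies
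$$\mathbb EJ\le\frac{64\ell^2B^2\rho^2}{Q\kappa}.$$
This advisor estimates every score in $U_\kappa\cap\mathcal Y_t$ with error below $\tau/2$. It recommends only actions with $z_{t,a}>0$, which are optimal by (1). On a covered round, the good advisor of some level makes a recommendation.

Give each list of length $J$ the prior weight $(1-N^{-2})(2N^3T)^{-J}$. These weights sum to one. Since $Q\kappa\le N^2$, the weight $\pi_\kappa$ of the good advisor satisfies
$$\mathbb E\log\frac1{\pi_\kappa}\le\frac2{N^2}+3\ell\,\mathbb EJ\le\frac{192\ell^3\Lambda^2}{Q\kappa}.$$

**Aggregation.** Let $\eta=\ell\Lambda/\sqrt{QT}$. We may assume $\eta\le1$, since otherwise $\ell\Lambda\sqrt{T/Q}>T$. At level $\kappa$, run exponential weights over the advisors with rate $\eta/\kappa$. An advisor gains $g_a$ if it recommends $a$, and zero if it abstains.

Let $m_{\kappa,a}$ be the normalized weight of the level-$\kappa$ advisors that recommend $a$, and play $q_t(a)\propto\sum_\kappa m_{\kappa,a}$. The normalizer is positive because some advisor at level $Q$ makes a recommendation, and it is at most $2\ell$. Comparing the total weight with the weight of the good advisor shows that this advisor's total gain is at most
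$$\frac\kappa\eta\log\frac1{\pi_\kappa}+\sum_t\sum_am_{\kappa,a}\Big(g_a+\frac\eta\kappa g_a^2\Big).$$

Sum this over the levels. The linear terms cancel by (2). Since $q_t(a)\ge m_{\kappa,a}/(2\ell)$, we also have
$$\mathbb E\sum_am_{\kappa,a}g_a^2\le2\ell\,\mathbb E|U_\kappa\cap\mathcal Y_t|\le4\ell\kappa .$$
Given $\omega$, the good advisors are deterministic, and each of their recommendations has conditional expected gain $\delta_t\ge0$. The expected regret on the group's covered rounds is therefore at most
$$2\ell\Big(\frac{192\ell^3\Lambda^2}{Q\eta}+4\ell\eta T\Big)=392\,\ell^3\Lambda\sqrt{T/Q}.$$
Summing over the powers of two $Q>K/2$ completes the proof. ∎

## C Proof of the lower bound (Theorem 5.2)

Keep the same $K-n$ experts available on all rounds, and let them all predict label 1. Each input is either *ordinary* or *exceptional* for one of $J\ge(K-1)/2$ candidate actions. All expert costs equal one unless stated otherwise.

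- If $K-n\ge(K-1)/2$, the candidates are the experts. Labels 1 and 2 always have probabilities $3/5$ and $2/5$. At an input exceptional for $a$, expert $a$ has cost zero.
- Otherwise, the candidates are the $J=n-1\ge2$ labels other than 1. Label 1 always has probability $2/5$. At an ordinary input, the remaining $3/5$ is spread evenly over the candidates. At an input exceptional for $a$, it is placed on $a$.

At an ordinary input, label 1 is optimal by at least $1/10$. At an exceptional input, $a$ is optimal by at least $1/5$.

Set
$$m=\min\Big\{\Big\lfloor\frac{3B^2R^2}{8K^2}\Big\rfloor,\Big\lfloor\frac TJ\Big\rfloor\Big\}\ge1,\qquad C=\Big\lfloor\sqrt{\frac T{mJ}}\Big\rfloor\ge1 .$$
The sequence has $m$ blocks. Each block uses $C$ fresh inputs of the form $Re_i$ and repeats each of them $CJ$ times. Any remaining rounds use the ordinary input $0$. Independently for each block, with probability $1/2$ all its inputs are ordinary. Otherwise, a uniformly chosen input $i$ is exceptional for a uniformly chosen candidate $a$.

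**Realizability.** Let the bias column of $W^*$ be $Ke_1-\mathbf 1_t$. For each exceptional pair $(i,a)$, let column $i$ be $K(e_a-e_1)/R$. Let all other columns vanish. Then every $z_t$ is canonical, and $\|W^*\|_F^2\le K^2+2mK^2/R^2\le B^2$. So (Z) and (F) hold.

**Regret in a block.** Condition on the earlier blocks. Let $V$ be the expected number of plays of actions other than label 1 when the block is entirely ordinary. If $V>CJ/8$, the expected regret on the ordinary block exceeds $CJ/80$.

Suppose $V\le CJ/8$. Couple the ordinary run with the run in which $(i,a)$ is exceptional, using the same events $\{y_t=1\}$ in both. The runs agree until, at input $i$, the ordinary run plays $a$ or receives reward one from a candidate label. A candidate label is rewarded with probability at most $1/J$. Averaged over $(i,a)$, the runs thus separate with probability at most $2V/(CJ)\le1/4$.

By Markov's inequality, averaged over $i$, the ordinary run avoids label 1 on at least half of the rounds of input $i$ with probability at most $2V/(C^2J)\le1/4$. Hence, with probability at least $1/2$, the exceptional run plays label 1 at input $i$ at least $CJ/2$ times. Its expected regret is at least $CJ/20$.

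In both cases the block contributes at least $CJ/160$. The total is at least
$$\frac{mCJ}{160}\ge\frac{\sqrt{mJT}}{320}=\Omega\big(\min\{T,BR\sqrt{T/K}\}\big).$$
Finally, $R\ge\rho/\sqrt2$, and some fixed instance attains the average. ∎

## D Proof of the efficient regret bound (Theorem 5.3)

**Part (a).** We may assume $\eta\le1$, since otherwise the bound exceeds $T$. By (F), the vector $\theta$ associated with $W$ lies in every set used in Step 1.

*The learner's terms.* We have $\operatorname{tr}(XM_a)=\min\{1,\beta_a\}>0$ and $\sum_am_a\le2K_t$, so $q(a)\ge m_a/(2K_t)$. By (2),
$$\operatorname{tr}(XG)+\langle v,h\rangle=K_t^{-1}\sum_am_ag_a=0.$$

Let $\overline M=K_t^{-1}\sum_aM_a$. Since $0\preceq M_a\preceq I$,
$$G=(1-r_t)\Big(\overline M-\frac{M_{a_t}}{K_tq(a_t)}\Big)\preceq I,\qquad G^2\preceq2\overline M+\frac{2M_{a_t}}{K_t^2q(a_t)^2}.$$
We have $\operatorname{tr}(XM_a)\le m_a$ for all $a$, and $m_a\ge1$ for $a\in\mathcal I$. Therefore
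$$\mathbb E_t\operatorname{tr}(XG^2)\le2+\frac2{K_t^2}\sum_a\frac{m_a}{q(a)}\le6,\qquad\mathbb E_t\|h\|^2\le2+\frac2{K_t^2}\sum_{a\in\mathcal I}\frac1{q(a)}\le6.$$
Also $-\mathbb E_t\operatorname{tr}G=K_t^{-1}\sum_a(b_t-s_a)\operatorname{tr}M_a\le1$.

*The comparator's terms.* Let $m_a^*=\theta^\top M_a\theta+\mathbf 1\{a\in\mathcal I\}z_a$. If $a\notin\mathcal I$, then $m_a^*=z_a^2\ge z_a-\frac14$. If $a\in\mathcal I$, then $m_a^*\ge z_a$. Thus $\sum_am_a^*\ge\frac34K_t$.

Moreover, $0\le z_a\le K_t$ gives $m_a^*\le(K_t+1)z_a\le\frac32K_tz_a$. By (2) and Lemma 4.1,
$$\mathbb E_t\big[\theta^\top G\theta+\langle\theta,h\rangle\big]=\frac1{K_t}\sum_am_a^*(\delta_t-\Delta_a)\ge\frac34\delta_t-\frac32\mathcal E_t(W).$$

Adding Lemma A.1(a) and (3), and taking expectations, yields
$$\frac34\,\mathbb E\,\mathrm{Reg}(T)-\frac32\sum_t\mathcal E_t(W)\le\frac{\Lambda^2\lambda}\eta+9\eta T+1=6\Lambda\sqrt{\lambda T}+1.$$
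Part (a) follows because $\Lambda\sqrt{\lambda T}\ge2$.

**Part (b).** Here (1) and (F) give $z_t=K_te_{a_t^*}$, where $a_t^*$ is the optimal action. Let $\eta=\frac\Lambda2\sqrt{\lambda K/T}$. We may assume $\eta\le K/4$, since otherwise the bound exceeds $T$.

The learner keeps only $X=e^H/T$, starting from $H=0$. It sets
$$M_a=\psi_a\psi_a^\top/K_t^2,\qquad m_a=\operatorname{tr}(XM_a),\qquad Z=\sum_am_a,\qquad q(a)=m_a/Z.$$
It then updates $H\leftarrow H+\eta G$, where $G=\sum_a(g_a-\mu)M_a$ and $\mu=4\eta/K_t\le1$.

Let $\overline M=\sum_aM_a\preceq I/K_t$. Then
$$G=(1-r_t-\mu)\overline M-(1-r_t)M_{a_t}/q(a_t),$$
so $\eta G\preceq I$. Using $|1-r_t-\mu|\le1$ and $M_a^2\preceq M_a/K_t^2$, we obtain
$$\operatorname{tr}(XG)=-\mu Z,\qquad\mathbb E_t\operatorname{tr}(XG^2)\le\frac{2Z}{K_t}+\frac2{K_t^2}\sum_a\frac{m_a}{q(a)}=\frac{4Z}{K_t}.$$
Hence $\mathbb E_t\operatorname{tr}(X(G+\eta G^2))\le0$.

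Furthermore, $\mathbb E_t\theta^\top G\theta=\delta_t-\mu$ and $-\mathbb E_t\operatorname{tr}G\le2/K_t\le1$. Lemma A.1(a) gives
$$\mathbb E\,\mathrm{Reg}(T)\le\frac{\Lambda^2\lambda}\eta+\frac{4\eta T}K+1=4\Lambda\sqrt{\lambda T/K}+1.\qquad∎$$

## E Proof without the floor condition (Theorem 5.4)

Let $\gamma=\sqrt{(\log D)/T}\ge1/T$ and $\eta=\gamma/18$. We may assume $\gamma\le1$, since otherwise the bound exceeds $T$.

**Lifting.** Work in the direct sum of the tensor powers of orders $0,\dots,k+1$ of the feature space. Let $\xi_{a,i}=\psi_a^{\otimes i}$, placed in summand $i$, and let $\Theta=\bigoplus_i(\theta/2\Lambda)^{\otimes i}$. Then
$$\|\Theta\|^2\le\tfrac43,\qquad\langle\Theta,\xi_{a,i}\rangle=u_a^i,\qquad\text{where }u_a=\frac{z_a}{2\Lambda}\in[-\tfrac12,\tfrac12].$$

At most $D-1$ vectors $\xi$ occur over all rounds. The inner product of two of them is zero if their orders differ, and equals $\langle\psi,\psi'\rangle^i$ if both have order $i$. Online Gram–Schmidt therefore embeds them isometrically in $\mathbb R^D$ in polynomial time. We work in these coordinates and replace $\Theta$ by its projection onto their span. The learner keeps $X=e^H/\operatorname{tr}e^H$, starting from $H=0$.

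**Choosing a degree.** Fix a round and an action, and omit both indices. For $0\le j\le k$, define
$$P_j=\sum_{i=j}^{k+1}\xi_i\xi_i^\top,\qquad L_j=\tfrac12\big(\xi_j\xi_{j+1}^\top+\xi_{j+1}\xi_j^\top\big),\qquad\alpha_j=\operatorname{tr}(XP_j).$$
The $\xi_i$ are nonzero, orthogonal and of norm at most one. Hence $0\preceq P_j\preceq I$, $\ L_j^2\preceq P_j/4$ and $1\ge\alpha_0\ge\dots\ge\alpha_k>0$.

Choose $j<k$ to maximize $\alpha_{j+1}^2/\alpha_j$. Call the maximum $\sigma$, and put $c=\alpha_{j+1}/\alpha_j\le1$. We claim that
$$\alpha_k\le2\sigma+2/T.\tag{4}$$
Suppose $\alpha_k>2\sigma$, and let $\zeta_i=2\alpha_i/\alpha_k$. For $i<k$, the inequality $\alpha_i\ge\alpha_{i+1}^2/\sigma$ gives $\zeta_i>\zeta_{i+1}^2$. Since $\zeta_k=2$, we get $\zeta_0>2^{2^k}\ge T$. Thus $\alpha_k<2/T$, which proves (4).

Let $L=cL_j+L_k$. From $c^2\alpha_j=c\,\alpha_{j+1}=\sigma$ and (4),
$$\operatorname{tr}(XL^2)\le\frac{\sigma+\alpha_k}2\le\frac{3\sigma}2+\frac1T,\qquad\operatorname{tr}\big(X(L+cP_{j+1})^2\big)\le5\sigma+\frac2T.\tag{5}$$

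**The learner.** Each action is treated in one of two ways.

- It is *open* if $\operatorname{tr}(XL)\ge-\sigma/2$. Set $F=L+cP_{j+1}$ and $m=\operatorname{tr}(XF)\ge\sigma/2$.
- Otherwise it is *closed*. Set $F=L$ and $m=0$.

In both cases $\|F\|_{\mathrm{op}}\le2$ and $m\le2$. Restoring the action index, play $q(a)\propto m_a+\gamma$, so that $K_tq(a)\ge(m_a+\gamma)/3$. Update $H\leftarrow H+\eta G$ with
$$G=\frac{r_t}{K_t}\Big(\frac{F_{a_t}}{q(a_t)}-\sum_{a\text{ open}}F_a\Big).$$
Then $\eta\|G\|_{\mathrm{op}}\le8\eta/\gamma<1$, and
$$\mathbb E_tG=\frac1{K_t}\sum_a\big(s_a-b_t\mathbf 1\{a\text{ open}\}\big)F_a .$$

**The comparator's terms.** We have $\Theta^\top L\Theta=cu^{2j+1}+u^{2k+1}$ and
$$0\le\Theta^\top P_{j+1}\Theta\le\tfrac43u^{2j+2}\le|u|^{2j+1}.$$
So $\Theta^\top F_a\Theta$ is nonpositive if $u_a<0$, is zero if $u_a=0$, and is at least $u_a^{2k+1}$ if $u_a>0$. By (1), $s_a=0$ in the first case and $s_a=s^*$ in the last. Since $\sum_a[z_a]_+\ge K_t$, Jensen's inequality gives
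$$\mathbb E_t\Theta^\top G\Theta\ge\frac{\delta_t}{K_t}\sum_a[u_a]_+^{2k+1}\ge\frac{\delta_t}{(2\Lambda)^{2k+1}}.\tag{6}$$

**The learner's terms.** Let $Y=K_t^{-1}\sum_{a\text{ closed}}s_a\sigma_a$. Since $\sum_a(m_a+\gamma)(s_a-b_t)=0$,
$$\mathbb E_t\operatorname{tr}(XG)\le\gamma-Y/2.$$
Since $r_t^2\le r_t$,
$$\mathbb E_t\operatorname{tr}(XG^2)\le8+\frac6{K_t}\sum_a\frac{s_a\operatorname{tr}(XF_a^2)}{m_a+\gamma}\le68+\frac{9Y}\gamma.$$
The last step uses (5): an open action contributes at most $10$ to the sum, and a closed action contributes at most $1+3s_a\sigma_a/(2\gamma)$.

With $\eta=\gamma/18$, the terms in $Y$ cancel. Lemma A.1(b) gives
$$\mathbb E\,\lambda_{\max}\Big(\sum_tG_t\Big)\le\frac{\log D}\eta+(\gamma+68\eta)T\le23\sqrt{T\log D}.$$
The matrix $\sum_tG_t$ has rank below $D$, so its largest eigenvalue is nonnegative. Hence $\Theta^\top(\sum_tG_t)\Theta\le\frac43\lambda_{\max}(\sum_tG_t)$. Combining this with (6) proves the first bound. The second follows from $k\le1+\log_2\log_2T$. ∎

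## F Proof of the first-order bounds (Theorem 5.5)

Both learners start from $v=0$ and use the scores $\widehat z_a=\langle v,\psi_a\rangle$. Computing all these scores, or one linear combination of the $\psi_a$, takes $O(Nd)$ operations.

**Part (a).** Let $\gamma=(\Lambda^2/T)^{1/3}$ and $\eta=\frac\Lambda2\sqrt{\gamma/T}$. We may assume $\gamma\le1/2$, since otherwise the bound exceeds $T$. Let $p(a)\propto[\widehat z_a]_+$, with $p$ uniform if no score is positive. Play $q(a)=(1-\gamma)p(a)+\gamma/K_t$. Set
$$\widehat r_a=\frac{r_t\mathbf 1\{a_t=a\}}{q(a)},\qquad\widehat b=\sum_ap(a)\widehat r_a,\qquad h=\frac1{K_t}\sum_a\big(\widehat r_a-\widehat b\,\mathbf 1\{\widehat z_a>0\}\big)\psi_a,$$
and update $v\leftarrow v+\eta h$. We have three bounds, the second of which uses (1) and $\sum_a[z_a]_+\ge K_t$:
$$\langle v,h\rangle\le\frac1{K_t}\sum_a(\widehat r_a-\widehat b)[\widehat z_a]_+=0,$$
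$$\mathbb E_t\langle\theta,h\rangle\ge s^*-\sum_ap(a)s_a\ge\delta_t-\gamma,$$
$$\mathbb E_t\|h\|^2\le\frac2{K_t^2}\sum_a\frac1{q(a)}+2\sum_a\frac{p(a)^2}{q(a)}\le\frac4\gamma.$$
By (3), the expected regret is at most $\Lambda^2/(2\eta)+2\eta T/\gamma+\gamma T=3(\Lambda T)^{2/3}$.

**Part (b).** Let $\eta=\min\{1,\Lambda/\sqrt{\nu T}\}$. If some action has $\widehat z_a\ge K_t/2$, play the smallest such action. Otherwise play uniformly. For the played action $a$, set
$$d^+=\min\{\eta,[K_t-\widehat z_a]_+\},\qquad d^-=\min\{\eta,[\widehat z_a]_+\},$$
and update $v\leftarrow v+\big(r_td^+-(1-r_t)d^-\big)\psi_a$. By convexity of the square, $\|v-\theta\|^2$ decreases by at least $r_t\Gamma^++(1-r_t)\Gamma^-$, where
$$\Gamma^\pm=\pm2d^\pm(z_a-\widehat z_a)-(d^\pm)^2.$$

We apply (1) in two cases.

- If $a$ is suboptimal, put $w=[\widehat z_a]_+$ and $\varepsilon=s_a$. Then $z_a\le0$, so $\Gamma^-\ge w\min\{\eta,w\}$. If $\varepsilon>0$, then $z_a=0$, so $\Gamma^+\ge-2\eta w-\eta^2$.
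- If $a$ is the optimal action, put $w=[K_t-\widehat z_a]_+$ and $\varepsilon=1-s_a$. Then $z_a\ge K_t$, so $\Gamma^+\ge w\min\{\eta,w\}$. If $\varepsilon>0$, then $z_a=K_t$, so $\Gamma^-\ge-2\eta w-\eta^2$.

In both cases $\varepsilon\le\nu\le1/4$, and $\eta w\le w\min\{\eta,w\}+\eta^2/4$. Given $a$, the expected decrease is therefore at least
$$(1-3\varepsilon)\,w\min\{\eta,w\}-\tfrac32\varepsilon\eta^2\ \ge\ \tfrac14w\min\{\eta,w\}-\tfrac32\nu\eta^2.$$

If $\delta_t>0$, then with probability at least $1/K_t$ the played action has $w\ge K_t/2\ge\eta$. So on every round the expected decrease is at least $\eta\delta_t/8-\frac32\nu\eta^2$. The total decrease is at most $\Lambda^2$, and hence
$$\mathbb E\,\mathrm{Reg}(T)\le\frac{8\Lambda^2}\eta+12\nu\eta T\le8\Lambda^2+20\Lambda\sqrt{\nu T}.\qquad∎$$
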